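\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{The Asymptotic Capacity of Private Information Retrieval from Arbitrarily Coded Storage, for Linear Decoding or Three Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

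\begin{abstract}
We study single-round private information retrieval (PIR) of one of $K$ messages from $N\geq 3$ non-colluding databases, each of which holds a fraction $\mu$ of the library. Attia, Kumar and Tandon found the optimal download cost when the storage is uncoded. Here the databases may store, and answer with, arbitrary nonlinear functions of all the messages, and we determine the limit of the optimal cost as $K\to\infty$ in two cases.

First, if the user decodes by taking linear combinations of the answers, then for every $N$ and every $\mu\in[\frac{1}{N-1},1]$ the limit is the lower convex hull of the pairs $(\frac tN,\frac{t}{t-1})$, where $t$ ranges over an explicit set $\T_N$. For $N\geq4$ this set has infinitely many gaps, and nonlinear storage does not improve on memory sharing in any of them.

Second, with no assumption on the decoder, the same formula holds on the first and the last segment of the hull. For $N=3$ these segments make up the whole trade-off, which is $\max\{6-6\mu,\,3-\frac32\mu\}$. For $N=3$ we also find the full asymptotic region of individual storage sizes and downloads. For $N\geq 4$ and nonlinear decoders, the range between the two segments is not settled here.
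\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor et al.~\cite{chor}, a user downloads one of $K$ messages from $N$ databases, and no single database may learn which one. When every database holds the entire library, Sun and Jafar~\cite{SJ} showed that the least download per desired symbol is $\sum_{k=0}^{K-1}N^{-k}$. Full replication is expensive, so it is natural to ask how this cost grows when each database holds only a fraction $\mu$ of the library.

Attia, Kumar and Tandon~\cite{AKT} answered the question for uncoded storage. Their optimal trade-off is the lower convex hull of the pairs
\begin{equation}\label{eq:AKT}
\Big(\frac tN,\ 1+\frac1t+\cdots+\frac1{t^{K-1}}\Big),\qquad t\in[1:N],
\end{equation}
and they left the case of coded storage open. Their result was extended to unequal storage sizes in~\cite{hetero}. Storage with MDS codes was studied in~\cite{chan,TR}, and its capacity was found by Banawan and Ulukus~\cite{BU}. Banawan, Arasli and Ulukus~\cite{BAU} combined the two placements, and reached the pairs~\eqref{eq:AKT} for all fractions $t=a/b$ with $1\le b\leq a\leq N$.

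These placements are linear and treat each message separately. For small $K$, both restrictions cost something. Joint coding of the messages helps~\cite{ST,GZT,XSLF}, and nonlinear codes outperform linear ones already for $N=K=2$~\cite{SJmulti,TSC}. Lower bounds for unrestricted storage were given in~\cite[Theorem~1]{AKT}, by Tian~\cite{Tian}, and by Guo, Zhou and Tian~\cite{GZT}. These are the works closest to ours. They describe the extreme points, exactly or approximately, and give a regime-wise factor-two approximation, but they do not determine the trade-off.

\textbf{Summary of Contributions--} Our main results are converses that are tight as $K\to\infty$ and place no restriction on what the databases store or compute. The difficulty lies in the intervals of storage on which the optimal scheme is memory sharing. These intervals reflect the rigidity of arrangements of subspaces, which general random variables do not share (see Example~\ref{ex:three}). We deal with this in two ways.

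For a user who decodes linearly, we view the answers as vectors in the space of all functions of the library. We split their span into layers by a Harder--Narasimhan filtration~\cite{HN}. Reflections in the style of~\cite{BGP,KRS} restrict the redundancy of each layer, measured by dimension. For nonlinear functions, dimension can be far larger than entropy, and a Brascamp--Lieb inequality~\cite{BCCT,CDKSY} carries the restriction over to the storage actually used. This gives the whole asymptotic trade-off for every $N\geq3$.

For an arbitrary decoder, we show that whatever a group of databases can deliver privately is, approximately, common information in the spirit of G\'acs and K\"orner~\cite{GK}. The proof uses the copy construction of Zhang and Yeung~\cite{ZY}, which Tian~\cite{Tian} applied to PIR with $N=K=2$. This settles the lowest segment of the asymptotic trade-off for every $N\geq3$, and leads to a complete asymptotic solution for $N=3$.

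To show that the converses are tight, we assemble a matching scheme from additive queries, as in~\cite{chor,chan,TR}, and two known theorems of linear algebra.

\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$. Bold letters denote tuples, and subscripts select coordinates, as in $\Z_{\I}$ and $\W_{<k}$. Entropies are measured in symbols of the finite field $\F$ in use.

\section{Storage Constrained PIR: Problem Statement}

There are $N\geq3$ databases. The library $\W=(W_1,\ldots,W_K)$ consists of independent messages, each uniform on $\F^L$. Database $n$ stores an arbitrary function $Z_n$ of $\W$, and we put $\mu_n=H(Z_n)/(KL)$.

To retrieve $W_k$, the user draws finite-valued queries $\Q^{[k]}=(Q_1^{[k]},\ldots,Q_N^{[k]})$, independently of $\W$. The \emph{privacy constraint} is that the law of each $Q_n^{[k]}$ does not depend on $k$. We write $Q_n$ for a query with this law. On receiving $q$, database $n$ returns an element of $\F^{\ell_n(q)}$ that is an arbitrary function of $(q,Z_n)$. The answers to $Q_n^{[k]}$ and $Q_n$ are denoted by $A_n^{[k]}$ and $A_n$. The normalized downloads are
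\[
d_n=\frac{\Ex\,\ell_n(Q_n)}{L},\qquad d=\sum_{n=1}^N d_n ,
\]
so that $H(A_n|Q_n)\leq d_nL$. The \emph{correctness constraint}, with error $\eta\in[0,1)$, is
\begin{equation}\label{eq:correct}
H(W_k|\A^{[k]},\Q^{[k]})\leq\eta L,\qquad k\in[1:K].
\end{equation}
We define $D_K^*(\mu)$ as the limit, as $\eta\to0$, of the infimum of $d$ over all $\F$, all $L$, and all schemes with error $\eta$ and $\max_n\mu_n\leq\mu$. The capacity is $1/D_K^*(\mu)$.

Privacy has the following consequence. If the queries are independent of $(\W,X,X')$, then
\begin{equation}\label{eq:privacy}
I(X;A_n^{[k]}|X',\Q^{[k]})=I(X;A_n|X',Q_n).
\end{equation}
Indeed, given $Q_n^{[k]}$, the other queries are independent of $(X,X',A_n^{[k]})$.

\begin{claim}[Memory sharing]\label{claim:share}
Given finitely many zero-error schemes over the same field, every rational convex combination of their vectors $(\mu_n,d_n)_{n\in[1:N]}$ is attained by a zero-error scheme.
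\end{claim}
\begin{proof}
Cut each message into blocks, assign the blocks to the schemes in the required proportions, and query the blocks independently.
\end{proof}

\subsection{Storage Constrained PIR: Linear Decoding Assumption}

Call a tuple of queries \emph{good for $k$} if there are matrices $M_1,\ldots,M_N$ over $\F$ such that the answers to these queries satisfy
\begin{equation}\label{eq:lin}
W_k=M_1A_1^{[k]}+\cdots+M_NA_N^{[k]}\qquad\text{for every value of }\W .
\end{equation}
The matrices may depend on $k$ and on all the queries. A scheme has \emph{linear decoding} with error $\eta$ if, for every $k$, the tuple $\Q^{[k]}$ is good for $k$ with probability at least $1-\eta$. This implies~\eqref{eq:correct}. The assumption concerns only the user: the storage and the answers remain arbitrary. We write $D_K^{\rm lin}(\mu)\geq D_K^*(\mu)$ for the optimal cost in this class, which is closed under memory sharing.

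\section{Main Results and Discussions}

Let $\T_3=\{\frac32,2,3\}$. For $N\geq4$, let
\[
s_0=0,\qquad s_1=1,\qquad s_{i+2}=1+\frac{1}{N-1-s_i}.
\]
This sequence increases to $s_\infty=\frac12\big(N-\sqrt{N^2-4N}\big)\leq2$, and we put
\[
\T_N=\{s_i:i\geq2\}\ \cup\ [s_\infty,N-s_\infty]\ \cup\ \{N-s_i:i\geq0\}.
\]
This set comes from the work of Kruglyak, Rabanovich and Samoilenko~\cite{KRS} on sums of projections. For every $N\geq3$, its two smallest elements are $\frac N{N-1}$ and $\frac{N-1}{N-2}$, and its two largest are $N-1$ and $N$.

Our first bound has the same form as the linear program of~\cite{AKT}. The number of copies of a bit is replaced by an element of $\T_N$.

\begin{theorem}\label{thm:lin}
Consider a scheme with arbitrary storage, arbitrary answers, and linear decoding with error $\eta$. Let $\epsilon=\eta+(1+5d)K^{-1/3}$. There is a finitely supported probability distribution $(x_t)$ on $\T_N$ such that
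\[
\sum_{n=1}^N\mu_n\ \geq\ \sum_t t\,x_t-\frac{\epsilon}{N-1},
\qquad\qquad
d\ \geq\ \sum_t\frac{t}{t-1}\,x_t-N\epsilon .
\]
\end{theorem}

Our second bound needs no assumption on the decoder.

\begin{theorem}\label{thm:any}
There are constants $c_N$ and $K_0$ with the following property. Every scheme with $K\geq K_0$ messages and error $\eta$ satisfies, for each $j\in[1:N]$,
\begin{align}
(N-2)\sum_{n\neq j}\mu_n+d_j&\ \geq\ N-1-\delta,\label{eq:low}\\
\mu_j+(N-2)\sum_{n\neq j}d_n&\ \geq\ N-1-\delta,\label{eq:high}
\end{align}
where $\delta=N\eta+c_N(1+d)\frac{\ln\ln K}{\ln K}$.
\end{theorem}

The substantial inequality here is~\eqref{eq:low}. Inequality~\eqref{eq:high} follows by conditioning on the content of one database, as is done in~\cite{AKT,Tian,GZT}.

For $\mu\in[\frac1{N-1},1]$, let $\bar D(\mu)$ be the lower convex hull of the pairs
\[
\Big(\frac tN,\ \frac t{t-1}\Big),\qquad t\in\T_N .
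\]
Thus $\bar D(\mu)=\frac{N\mu}{N\mu-1}$ when $N\mu\in\T_N$, and $\bar D$ is affine across each gap of $\T_N$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $N\geq3$ and $\mu\in[\frac1{N-1},1]$, and allow arbitrary storage and answers.
\begin{enumerate}
\item[(a)] With linear decoding, for every $K$,
\[
\bar D(\mu)-12N^2K^{-1/3}\ \leq\ D_K^{\rm lin}(\mu)\ \leq\ \bar D(\mu).
\]
\item[(b)] With arbitrary decoding, if $N\mu\leq\frac{N-1}{N-2}$ or $N\mu\geq N-1$, then
\[
\bar D(\mu)-O_N\Big(\frac{\ln\ln K}{\ln K}\Big)\ \leq\ D_K^*(\mu)\ \leq\ \bar D(\mu).
\]
For $N=3$ this covers every $\mu\in[\frac12,1]$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\mu<\frac1{N-1}$ the cost grows linearly in $K$; see~\cite{Tian} or Lemma~\ref{lem:cut} below. Hence part (a) covers the entire range in which the limit is finite.
\end{remark}

\begin{remark}
Comparing with~\eqref{eq:AKT} shows where the uncoded assumption is harmless. As $K\to\infty$, and among schemes with linear decoding, uncoded storage is optimal in this range exactly when $N\mu$ is an integer at least $2$ or $N\mu\geq N-1$. Indeed, its cost diverges for $N\mu<2$, and every interval $(t,t+1)$ with $t\in[2:N-2]$ contains points of $\T_N$.
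\end{remark}

\begin{example}\label{ex:three}
For $N=3$, Theorem~\ref{thm:main}(b) gives, over all schemes,
\[
\lim_{K\to\infty}D_K^*(\mu)=\max\Big\{6-6\mu,\ 3-\frac32\mu\Big\},\qquad \frac12\leq\mu\leq1 .
\]
The corners $(\frac12,3)$, $(\frac23,2)$ and $(1,\frac32)$ correspond to a single parity check, to two copies, and to three copies.

To see why nonlinear storage needs an argument of its own, consider the ratio $\sum_nH(Z_n)/H(\Z)$. For linear storage, a ratio above $\frac32$ forces two databases to hold a common symbol. If instead $(Z_1,Z_2,Z_3)$ is uniform on $\{100,010,001\}$, the ratio is about $1.74$, and yet no two databases have a nonconstant common function. The theorem shows that such redundancy cannot improve on memory sharing when there are many messages.
\end{example}

\begin{example}
For $N=4$ we have $\T_4=\{2\}\cup\{2-\frac2i:i\geq3\}\cup\{2+\frac2i:i\geq1\}$. The asymptotic trade-off under linear decoding has infinitely many corners, which accumulate at $(\frac12,2)$ from both sides.
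\end{example}

For three databases we can also treat unequal storage sizes and unequal downloads. Call a nonnegative vector $(\mu_n,d_n)_{n\in[1:3]}$ \emph{asymptotically achievable} if it bounds, coordinate by coordinate, the upper limits of the parameters of some sequence of schemes with $K\to\infty$ and $\eta\to0$.

\begin{theorem}\label{thm:region}
Let $N=3$, with arbitrary storage, answers and decoding. A nonnegative vector is asymptotically achievable if and only if
\begin{equation}\label{eq:region}
\sum_{n\in\I}(1-\mu_n)+\sum_{n\in\J}(1-d_n)\leq1
\end{equation}
for all disjoint sets $\I,\J\subseteq[1:3]$ with $|\I|\leq2$ and $|\J|\leq2$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:lin}: General Lower Bound under Linear Decoding}

We begin with three lemmas of linear algebra. A \emph{system} $(E;E_1,\ldots,E_N)$ is a nonzero finite-dimensional vector space over $\F$ together with $N$ subspaces. Its \emph{slope} is $t=\sum_n\dim E_n/\dim E$. It is \emph{semistable} if
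\begin{equation}\label{eq:ss}
\sum_n\dim(E_n\cap U)\leq t\dim U\qquad\text{for every subspace }U\subseteq E .
\end{equation}
The first lemma is the reflection argument of~\cite{BGP,KRS}, written for an arbitrary field.

\begin{lemma}\label{lem:gap}
If a semistable system has slope $t>1$, then $t\in\T_N$.
\end{lemma}
\begin{proof}
Let $\mathcal S\subseteq[0,N]$ be the set of slopes of semistable systems, and take such a system of slope $t$. If $t>0$, then~\eqref{eq:ss} with $U=\sum_nE_n$ gives $\sum_nE_n=E$, so $t\geq1$. Hence $\mathcal S$ misses $(0,1)$.

The annihilators $E_n^\perp\subseteq E^*$ form a system of slope $N-t$. It is semistable, because
\[
\sum_n\dim(E_n^\perp\cap U^\perp)=\sum_n\big[\dim U^\perp-\dim E_n+\dim(E_n\cap U)\big]\leq(N-t)\dim U^\perp .
\]
Therefore $N-t\in\mathcal S$.

Next let $t>1$, and let $R$ be the kernel of the sum map $\bigoplus_nE_n\to E$. Then $\dim R=(1-\frac1t)\sum_n\dim E_n$. Let $\iota_n:E_n^*\to R^*$ be dual to the $n$th coordinate projection. Given a subspace $U'\subseteq R^*$, put $F_n=\iota_n^{-1}(U')$ and $U_n=F_n^\perp\subseteq E_n$. The space $\sum_n\iota_n(F_n)\subseteq U'$ is the annihilator of $R\cap\bigoplus_nU_n$. By~\eqref{eq:ss},
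\[
\dim\Big(R\cap\bigoplus_nU_n\Big)=\sum_n\dim U_n-\dim\sum_nU_n\leq\Big(1-\frac1t\Big)\sum_n\dim U_n .
\]
Subtracting from $\dim R$ gives $\dim U'\geq(1-\frac1t)\sum_n\dim F_n$. The case $U'=0$ shows that each $\iota_n$ is injective. The general case then shows that $(R^*;\iota_1E_1^*,\ldots,\iota_NE_N^*)$ is semistable with slope $\frac t{t-1}$. Therefore $\frac t{t-1}\in\mathcal S$.

Combining the two steps, every $t\in\mathcal S$ with $t>1$ equals $\Phi(t')$, where $t'=N-\frac t{t-1}\in\mathcal S$ and $\Phi(x)=1+\frac1{N-1-x}$. The function $\Phi$ is increasing on $(-\infty,N-1)$ and maps $(-\infty,0)$ onto $(1,\frac N{N-1})$. So $\mathcal S$ misses the latter interval. For $N=3$, the symmetry $t\mapsto 3-t$ finishes the proof. For $N\geq4$, the function $\Phi$ maps $(s_i,s_{i+1})$ onto $(s_{i+2},s_{i+3})$. By induction $\mathcal S$ misses all these intervals, and also their images under $t\mapsto N-t$.
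\end{proof}

The next lemma gives the Harder--Narasimhan filtration. For subspaces $V\subsetneq V'$ of $E$, the \emph{layer} $V'/V$ is the system with subspaces $((E_n\cap V')+V)/V$.

\begin{lemma}\label{lem:HN}
If $E=\sum_nE_n$, there is a chain $0=V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_J=E$ whose layers $V_j/V_{j-1}$ are semistable, with slopes $t_1\geq\cdots\geq t_J\geq1$.
\end{lemma}
\begin{proof}
Let $\sigma(U)=\sum_n\dim(E_n\cap U)$. The layer $U/V_{j-1}$ has slope $\frac{\sigma(U)-\sigma(V_{j-1})}{\dim U-\dim V_{j-1}}$. Choose $V_j$ to maximize this ratio over $U\supsetneq V_{j-1}$. For $V_{j-1}\subseteq U\subseteq V_j$ we have
\[
\big((E_n\cap V_j)+V_{j-1}\big)\cap U=(E_n\cap U)+V_{j-1},
\]
so maximality gives semistability. If $t_{j+1}>t_j$, then $V_{j+1}$ would have given a larger ratio than $V_j$. Finally, the last layer is spanned by its $N$ subspaces, so $t_J\geq1$.
\end{proof}

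The third lemma is a discrete Brascamp--Lieb inequality. We use the induction on critical subspaces from~\cite{BCCT,CDKSY}. A function $h$ on subspaces is \emph{submodular} if $h(U+U')+h(U\cap U')\leq h(U)+h(U')$ for all $U,U'$.

\begin{lemma}\label{lem:BL}
Consider a semistable system of slope $t>0$. Let $h$ be a nondecreasing submodular function on the subspaces of $E$, with $h(0)=0$. Then $\sum_nh(E_n)\geq t\,h(E)$.
\end{lemma}
\begin{proof}
For any system, call $p\in[0,\infty)^N$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\dim E-\dim U\leq\sum_np_n\big[\dim E_n-\dim(E_n\cap U)\big]\qquad\text{for every }U\subseteq E .
\end{equation}
By~\eqref{eq:ss}, the vector $p_n=1/t$ is admissible for the given system. We show, by induction on $\dim E$, that $h(E)\leq\sum_np_nh(E_n)$ for every system, every such $h$, and every admissible $p$.

There are finitely many distinct constraints in~\eqref{eq:adm}, and $h(E_n)\geq0$. So we may assume that $p$ is a vertex of the admissible polyhedron.

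Suppose first that no $U$ other than $0$ and $E$ gives equality in~\eqref{eq:adm}. This includes the case $\dim E=1$. The constraint for $U=E$ is vacuous, so at least $N-1$ coordinates of the vertex $p$ vanish, say all but $p_1$. Taking $U=E_1$ gives $E_1=E$, and taking $U=0$ then gives $p_1\geq1$. The assertion follows.

Otherwise, let $0\neq U\neq E$ give equality. The vector $p$ is admissible for $E/U$ with subspaces $(E_n+U)/U$. It is also admissible for $U$ with subspaces $E_n\cap U$: subtract the equality for $U$ from the inequality for $U'\subseteq U$. Apply the induction hypothesis to $h$ on $U$ and to $h(\cdot)-h(U)$ on $E/U$, and add. By submodularity,
\[
h(E)\leq\sum_np_n\big[h(E_n\cap U)+h(E_n+U)-h(U)\big]\leq\sum_np_nh(E_n).\qedhere
\]
\end{proof}

We now attach a system to the PIR scheme. We work in the vector space of all functions $\F^{KL}\to\F$. For a subspace $U$, let $H(U)$ be the joint entropy of the random variables $f(\W)$, $f\in U$. This is nondecreasing. It is submodular, because the variables in $U\cap U'$ are determined by those in $U$ and also by those in $U'$.

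Let $\Theta_k$ be the span of the $L$ coordinates of $W_k$, and let $\Theta=\bigoplus_k\Theta_k$. Every subspace $U\subseteq\Theta$ has $H(U)=\dim U$. Let $S_n(q)$ be the span of the coordinates of the answer of database $n$ to the query $q$, so that $\dim S_n(q)\leq\ell_n(q)$. Put
\[
E_n=\sum_qS_n(q),\qquad E=\sum_nE_n .
\]
Then $H(E_n)\leq H(Z_n)=\mu_nKL$. By~\eqref{eq:lin} we have $\Theta\subseteq E$, and so $H(E)=KL$. Take the chain of Lemma~\ref{lem:HN}, and define
\[
w_j=\frac{H(V_j)-H(V_{j-1})}{KL}\geq 0,\qquad\text{so that}\qquad\sum_{j=1}^Jw_j=1 .
\]

\noindent$\bullet$ \textbf{Storage constraint:} Apply Lemma~\ref{lem:BL} to the $j$th layer and the function $H(\cdot)-H(V_{j-1})$, and then use submodularity:
\[
t_jw_jKL\leq\sum_n\big[H((E_n\cap V_j)+V_{j-1})-H(V_{j-1})\big]\leq\sum_n\big[H(E_n\cap V_j)-H(E_n\cap V_{j-1})\big].
\]
Summing over $j$ gives
\begin{equation}\label{eq:storage}
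\sum_jt_jw_j\leq\sum_n\mu_n .
\end{equation}

\noindent$\bullet$ \textbf{Download constraint:} Let $m=\lceil K^{1/3}\rceil$. Choose $k$ uniformly, draw $m$ independent query tuples $q^1,\ldots,q^m$ for message $k$, and put $U_n=\sum_{i=1}^mS_n(q_n^i)$. For a subspace $V\subseteq E$, let $r(V)$ be the dimension of the kernel of the sum map
\[
\bigoplus_n\,(U_n+V)/V\longrightarrow E/V .
\]
Retrieving the same message many times produces many linear relations among the answers. The next lemma uses privacy to count those that survive modulo $V$.

\begin{lemma}\label{lem:rel}
For every fixed subspace $V\subseteq E$, we have $\Ex\,r(V)\geq mL\big(1-\frac{H(V)}{KL}-\epsilon\big)$.
\end{lemma}
\begin{proof}
For each $n$, draw auxiliary copies of $Q_n$, independent of each other and of everything else. Let $C_n^c$ be the sum of $V$ and the spaces $S_n(\cdot)$ of the first $c$ copies. With a fresh $Q_n$, define
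\[
\varphi(c)=\sum_n\Ex\dim\big(S_n(Q_n)\cap C_n^c\big).
\]
This function is nondecreasing, with values in $[0,dL]$. Hence some $c\in\{0,m,\ldots,(m-1)m\}$ satisfies $\varphi(c+m)-\varphi(c)\leq dL/m$. Fix this $c$, and write $C_n=C_n^c$ and $C=\sum_nC_n$. Since $\dim(\Theta\cap V)=H(\Theta\cap V)\leq H(V)$,
\[
\sum_{k'=1}^K\dim(\Theta_{k'}\cap C)\leq\dim(\Theta\cap C)\leq H(V)+\dim(C/V).
\]
The index $k$ is uniform and independent of $C$, so
\begin{equation}\label{eq:known}
\Ex\dim(\Theta_k\cap C)\leq\frac{H(V)+m^2dL}{K}.
\end{equation}

If $q^i$ is good for $k$, then~\eqref{eq:lin} gives linear maps $a_n^i:\Theta_k\to S_n(q_n^i)$ with $\sum_na_n^i(f)=f$. Let $a^i(f)$ be the tuple $(a_n^i(f)+V)_n$. Let $G_i$ be the sum of the images of $a^{i'}$ over the good indices $i'\leq i$. The sum map sends $G_m$ into $(\Theta_k+V)/V$, so $r(V)\geq\dim G_m-L$.

For a given $i$, put $C_n'=C_n+\sum_{i'<i}S_n(q_n^{i'})$ and
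\[
\Delta_i=\sum_n\dim\frac{S_n(q_n^i)\cap C_n'}{S_n(q_n^i)\cap C_n}.
\]
By privacy, $q_n^1,\ldots,q_n^m$ are independent copies of $Q_n$, whatever the value of $k$. Therefore $\Ex\Delta_i=\varphi(c+i-1)-\varphi(c)\leq dL/m$.

Suppose that $q^i$ is good, and consider the subspace of those $f\in\Theta_k$ with $a^i(f)\in G_{i-1}$. Each such $f$ has $a_n^i(f)\in C_n'$ for all $n$. On a further subspace of codimension at most $\Delta_i$ we have $a_n^i(f)\in C_n$ for all $n$, and hence $f\in C$. It follows that
\[
\dim G_i-\dim G_{i-1}\geq L\cdot\mathbf 1\{q^i\text{ is good}\}-\dim(\Theta_k\cap C)-\Delta_i ,
\]
an inequality that is trivial when $q^i$ is not good. Summing over $i$ and using~\eqref{eq:known},
\[
\frac{\Ex\,r(V)}{mL}\geq1-\frac{H(V)}{KL}-\eta-\frac{m^2d}{K}-\frac dm-\frac1m .
\]
The lemma follows from $K^{1/3}\leq m\leq2K^{1/3}$.
\end{proof}

Semistability bounds the number of relations from above. Let $U=\sum_nU_n$ and
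\[
g_l=\sum_n\big[\dim(U_n\cap V_l)-\dim(U_n\cap V_{l-1})\big].
\]
In the $l$th layer, the image of $U_n\cap V_l$ lies both in the $n$th subspace and in the image of $U\cap V_l$. So~\eqref{eq:ss} gives $\dim(U\cap V_l)-\dim(U\cap V_{l-1})\geq g_l/t_l$, and hence
\begin{equation}\label{eq:relup}
r(V_j)=\sum_{l>j}g_l-\big[\dim U-\dim(U\cap V_j)\big]\leq\sum_{l>j}\Big(1-\frac1{t_l}\Big)g_l .
\end{equation}
Let $t_l'=\max\{t_l,\frac N{N-1}\}$. By Lemma~\ref{lem:gap}, $t_l'\in\T_N$, and $t_l'=t_l$ unless $t_l=1$. Put $b_0=0$ and $b_l=t_l'/(t_l'-1)$. Then $b_0\leq b_1\leq\cdots\leq b_J\leq N$ and $b_l(1-1/t_l)\leq1$. Multiply~\eqref{eq:relup} by $b_{j+1}-b_j$ and sum over $j\in[0:J-1]$. The right side is at most $\sum_lg_l=\sum_n\dim U_n$, whose expectation is at most $mdL$. Lemma~\ref{lem:rel} now gives
\begin{equation}\label{eq:download}
d\geq\sum_{j=0}^{J-1}(b_{j+1}-b_j)\Big(\sum_{l>j}w_l-\epsilon\Big)\geq\sum_lb_lw_l-N\epsilon .
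\end{equation}
Finally, let $j$ be the number of layers of slope greater than one. Then $r(V_j)=0$ by~\eqref{eq:relup}, so $\sum_{l>j}w_l\leq\epsilon$ by Lemma~\ref{lem:rel}. Therefore $\sum_lt_l'w_l\leq\sum_lt_lw_l+\frac\epsilon{N-1}$. Together with~\eqref{eq:storage} and~\eqref{eq:download}, this proves Theorem~\ref{thm:lin} with $x_t=\sum_{l:\,t_l'=t}w_l$.\qed

\section{Proof of Theorem~\ref{thm:any}: Lower Bounds for Arbitrary Decoding}

By~\eqref{eq:privacy} and the chain rule, every database $n$ and every set $\I\subseteq[1:N]$ satisfy
\begin{equation}\label{eq:tele}
\sum_{k=1}^KI(W_k;A_n^{[k]}|\Z_\I,\W_{<k},\Q^{[k]})=I(\W;A_n|\Z_\I,Q_n)\leq d_nL .
\end{equation}
This gives a variant of the cut-set bound of~\cite{Tian}.

\begin{lemma}\label{lem:cut}
If $\I$, $\J$ and $\{j\}$ are disjoint with union $[1:N]$, then
\[
\frac{H(\Z_\I)}{KL}+\sum_{n\in\J}d_n\geq1-\eta-\frac dK .
\]
\end{lemma}
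\begin{proof}
The answers from $\I$ are functions of $\Z_\I$ and the queries. By~\eqref{eq:correct},
\[
H(W_k|\Z_\I,\W_{<k})\leq I(W_k;A_j^{[k]}|\Z_\I,\W_{<k},\Q^{[k]})+\sum_{n\in\J}d_nL+\eta L .
\]
Sum over $k$, and use~\eqref{eq:tele} and $H(\W|\Z_\I)=KL-H(\Z_\I)$.
\end{proof}

Fix $j$ and let $\U=[1:N]\setminus\{j\}$. For $n\in\U$, write $\Z_{-n}=\Z_{\U\setminus\{n\}}$, and let $\avg_n$ denote the average over $n\in\U$. The next lemma is the main step. It produces a variable that is almost known to each $\Z_{-n}$, and that contains almost everything the databases in $\U$ reveal about the requested message. Fresh queries are always drawn independently of $(\W,V)$.

\begin{lemma}\label{lem:common}
There are absolute constants $c$ and $K_0$ such that the following holds for $K\geq K_0$, with $\gamma=c(1+d)\frac{\ln\ln K}{\ln K}$. There is a finite-valued random variable $V$, jointly distributed with $\W$, such that
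\[
\avg_nI(V;\W|\Z_{-n})\leq\gamma KL
\qquad\text{and}\qquad
I(W_k;\A_\U^{[k]}|V,\Q^{[k]})\leq\gamma L\quad\text{for all }k .
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\frac{\ln K}{4\ln\ln K}$ and $m=\lfloor2K^{1/4}\rfloor$. Take $K_0$ so large that $\Lambda\geq1$ and $\ln\ln K\geq1$. For a finite-valued $V$ jointly distributed with $\W$, define
\[
\Psi(V)=H(\W|V)+\Lambda\avg_nI(V;\W|\Z_{-n})+K\avg_nH(A_n|\Z_{-n},V,Q_n).
\]
A constant $V$ has $\Psi(V)\leq(1+d)KL$. Choose $V$ that satisfies this bound and also $\Psi(V)\leq\inf\Psi+L/K$. Then $\avg_nI(V;\W|\Z_{-n})\leq(1+d)KL/\Lambda$, which is the first assertion.

Let $X$ be any finite-valued variable jointly distributed with $(\W,V)$, and let $Q_n$ be independent of $(\W,V,X)$. The inequality $\Psi(V,X)\geq\Psi(V)-L/K$ reads
\begin{equation}\label{eq:opt}
I(X;\W|V)+K\avg_nI(X;A_n|\Z_{-n},V,Q_n)\leq\Lambda\avg_nI(X;\W|\Z_{-n},V)+\frac LK .
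\end{equation}
We apply this to two choices of $X$.

Fix $k$. Draw independent copies $\Q^1,\ldots,\Q^m$ of $\Q^{[k]}$. Let $Y_i$ consist of $\Q^i$ and the answers to it from the databases in $\U$. Put
\[
y(r)=I(W_k;Y_1,\ldots,Y_r|V)\leq L .
\]
We must bound $y(1)$. Fix $r\in[2:m]$, and write $\Y=(Y_1,\ldots,Y_r)$ and $\tilde\Q=(\Q^1,\ldots,\Q^r)$. Let $\Y_{-i}$ be $\Y$ without $Y_i$, and let $B_n=(\Z_{-n},V)$.

\smallskip
\noindent$\bullet$ \emph{The samples are nearly independent given $B_n$.} Given $B_n$ and $\Q^i$, the only undetermined part of $Y_i$ is the answer of database $n$. By~\eqref{eq:privacy},
\[
I(\Y_{-i};Y_i|B_n)=I(\Y_{-i};A_n|B_n,Q_n).
\]
Also $I(\Y_{-i};\W|B_n)\leq(r-1)dL$, since the queries are independent of $(\W,V)$. Thus~\eqref{eq:opt} with $X=\Y_{-i}$ gives
\begin{equation}\label{eq:indep}
\avg_nI(\Y_{-i};Y_i|B_n)\leq\frac{\Lambda r(1+d)L}{K}.
\end{equation}

\noindent$\bullet$ \emph{A copy of the message.} Generate $W'$ from $(V,\Y)$ according to the conditional law of $W_k$ given $(V,\Y)$, using fresh randomness. Then $(W',V,\Y)$ has the law of $(W_k,V,\Y)$, and $W'$ is independent of $\W$ given $(V,\Y)$. Take $X=(W',\tilde\Q)$. Since $\Y$ is a function of $(\W,\tilde\Q)$, and $\tilde\Q$ is a part of $\Y$ that is independent of $(\W,V)$,
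\begin{equation}\label{eq:gain}
I(X;\W|V)=I(W';\Y|V,\tilde\Q)=I(W_k;\Y|V,\tilde\Q)=y(r).
\end{equation}
In the same way,
\begin{align}
I(X;\W|B_n)&=I(W';\Y|B_n,\tilde\Q)\leq I(W';\Y|B_n)\nonumber\\
&\overset{(a)}{\leq}\sum_{i=1}^r\big[I(\Y_{-i};Y_i|B_n)+I(W';Y_i|\Y_{-i},B_n)\big]\nonumber\\
&\overset{(b)}{\leq}\sum_{i=1}^rI(\Y_{-i};Y_i|B_n)+r\big[y(r)-y(r-1)\big].\label{eq:loss}
\end{align}
Step $(a)$ uses the chain rule and $I(W';Y_i|\Y_{<i},B_n)\leq I(W',\Y_{-i};Y_i|B_n)$. For step $(b)$, note that $H(W'|\Y,B_n)=H(W'|\Y,V)$. Therefore
\[
I(W';Y_i|\Y_{-i},B_n)\leq H(W'|\Y_{-i},V)-H(W'|\Y,V)=y(r)-y(r-1),
\]
where the equality holds because the samples are exchangeable given $(\W,V)$.

\smallskip
\noindent$\bullet$ \emph{Growth of $y$.} Substituting~\eqref{eq:indep}--\eqref{eq:loss} into~\eqref{eq:opt} gives
\[
y(r)\leq\Lambda r\big[y(r)-y(r-1)\big]+e,\qquad e=\frac{2\Lambda^2m^2(1+d)L}{K}.
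\]
Equivalently, $y(r-1)-e\leq(1-\frac1{\Lambda r})(y(r)-e)$. We iterate this, and use $y(m)\leq L$ and $\sum_{r=2}^m\frac1r\geq\ln\frac{m+1}2\geq\frac14\ln K$:
\[
y(1)\leq e+LK^{-1/(4\Lambda)}\leq\Big(\frac{8\Lambda^2(1+d)}{\sqrt K}+\frac1{\ln K}\Big)L .
\]
This is at most $\gamma L$ for a suitable $c$.
\end{proof}

\noindent\textbf{Proof of~\eqref{eq:low}.} Take $V$ from Lemma~\ref{lem:common}. By~\eqref{eq:correct},
\[
H(W_k|V)\leq I(W_k;\A_\U^{[k]}|V,\Q^{[k]})+d_jL+\eta L .
\]
Summing over $k$ gives $I(V;\W)\geq(1-d_j-\gamma-\eta)KL$. Han's inequality~\cite{Han} for the $N-1$ variables in $\Z_\U$ states that
\[
\sum_{n\in\U}H(\Z_{-n}|V)\geq(N-2)H(\Z_\U|V).
\]
Since the storage is a function of $\W$,
\[
H(\Z_{-n}|V)=H(\Z_{-n})-I(V;\W)+I(V;\W|\Z_{-n}),\qquad H(\Z_\U|V)\geq H(\Z_\U)-I(V;\W).
\]
Substituting these relations, we obtain
\[
(N-2)\sum_{n\in\U}\mu_nKL\ \geq\ \sum_{n\in\U}H(\Z_{-n})\ \geq\ (N-2)H(\Z_\U)+I(V;\W)-(N-1)\gamma KL .
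\]
Lemma~\ref{lem:cut} gives $H(\Z_\U)\geq(1-\eta-d/K)KL$. Hence
\[
(N-2)\sum_{n\in\U}\mu_n+d_j\geq N-1-N\gamma-(N-1)\eta-(N-2)\frac dK ,
\]
which implies~\eqref{eq:low}.

\medskip
\noindent\textbf{Proof of~\eqref{eq:high}.} Let $P_k=(\W_{<k},\Q^{[k]})$ and $R_k=H(\A^{[k]}|Z_j,W_k,P_k)$. The answer $A_j^{[k]}$ is a function of $(Z_j,P_k)$, so $H(\A^{[k]}|A_j^{[k]},W_k,P_k)\geq R_k$. Therefore
\[
(1-\eta)L\leq I(W_k;\A^{[k]}|P_k)\leq I(W_k;A_j^{[k]}|P_k)+\sum_{n\neq j}d_nL-R_k .
\]
Also $H(A_n^{[k]}|Z_j,W_k,P_k)\leq R_k$ for every $n$, and so
\[
H(W_k|Z_j,\W_{<k})-\eta L\leq\sum_{n\neq j}H(A_n^{[k]}|Z_j,P_k)-R_k\leq(N-2)R_k+\sum_{n\neq j}I(W_k;A_n^{[k]}|Z_j,P_k).
\]
Add $N-2$ times the first inequality to the second, average over $k$, and use~\eqref{eq:tele}. This gives
\[
N-1-\mu_j\leq(N-2)\sum_{n\neq j}d_n+(N-1)\Big(\eta+\frac dK\Big),
\]
which completes the proof of Theorem~\ref{thm:any}.\qed

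\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:region}: Lower Bounds}

Since $\bar D(\mu)\leq N$, in Theorem~\ref{thm:main} we need only consider schemes with $d\leq N$.

For part (a), let $G(t)=\bar D(t/N)$ on $[\frac N{N-1},N]$. This function is convex and decreasing, its slopes are at least $-(N-1)^2$, and $G(t)=\frac t{t-1}$ on $\T_N$. By Theorem~\ref{thm:lin} and Jensen's inequality,
\[
d\geq G\Big(\sum_tt\,x_t\Big)-N\epsilon\geq G(N\mu)-(N-1)\epsilon-N\epsilon .
\]
Now use $\epsilon\leq\eta+6NK^{-1/3}$, and let $\eta\to0$.

For part (b), we average~\eqref{eq:low} and~\eqref{eq:high} over $j$:
\[
(N-1)(N-2)\mu+\frac dN\geq N-1-\delta,\qquad\mu+(N-1)(N-2)\frac dN\geq N-1-\delta .
\]
When $\delta=0$, the first boundary line passes through the pairs $(\frac tN,\frac t{t-1})$ with $t=\frac N{N-1}$ and $t=\frac{N-1}{N-2}$. The second passes through those with $t=N-1$ and $t=N$. These are the two end segments of $\bar D$.

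In Theorem~\ref{thm:region}, inequality~\eqref{eq:region} is trivial when $|\I|+|\J|\leq1$. It follows from Lemma~\ref{lem:cut} when $|\I|+|\J|=2$, and from Theorem~\ref{thm:any} when $|\I|+|\J|=3$.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:region}: Achievability}

We use two published results.
\begin{enumerate}
\item[(F1)] For every rational $t\in\T_N$, there are $\nu\geq1$ and orthogonal projections $\Pi_1,\ldots,\Pi_N$ on $\C^\nu$ such that $\sum_n\Pi_n=tI$~\cite{KRS}.
\item[(F2)] Let $\mathcal B$ be a linear space of complex square matrices. Suppose that for every subspace $U$, the span of $\{Bu:B\in\mathcal B,\ u\in U\}$ has dimension at least $\dim U$. Then $\mathcal B\otimes\C^{s\times s}$ contains an invertible matrix for some $s\geq1$~\cite{IQS,GGOW}.
\end{enumerate}

\subsection{Storage Placement Scheme for $\mu=t/N$ and Rational $t\in\T_N$}

Take projections as in (F1), and let $\nu_n$ be their ranks, so that $\sum_n\nu_n=t\nu$. Write $\Pi_n=G_n^*G_n$ with $G_n\in\C^{\nu_n\times\nu}$, and write $t=a/c$ with positive integers $a>c$. As the matrices $R_n\in\C^{a\times c}$ vary, the maps
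\begin{equation}\label{eq:map}
\C^{\nu\times a}\longrightarrow\bigoplus_n\C^{\nu_n\times c},\qquad Y\longmapsto(G_nYR_n)_n
\end{equation}
form a linear space. Both sides of~\eqref{eq:map} have dimension $\nu a$.

We check the hypothesis of (F2). For a subspace $U\subseteq\C^{\nu\times a}$, let $U_0$ be the span of all columns of its elements, and let $\Pi$ be the orthogonal projection onto $U_0$. The images of $U$ under the maps~\eqref{eq:map} span $\bigoplus_n(G_nU_0)^c$. This space has dimension
\[
c\sum_n\operatorname{rank}(\Pi\,\Pi_n\Pi)\geq c\sum_n\operatorname{tr}(\Pi\,\Pi_n\Pi)=a\dim U_0\geq\dim U .
\]
By (F2), after replacing $(a,c)$ by $(as,cs)$, some map~\eqref{eq:map} is bijective. A small perturbation makes the top $c\times c$ block of every $R_n$ invertible. Multiplying $R_n$ on the right by the inverse of that block preserves bijectivity. With $b=a-c$, we obtain $b\times c$ matrices $T_n$ such that
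\begin{equation}\label{eq:bij}
(X,M)\longmapsto\big(G_n(X+MT_n)\big)_n
\end{equation}
is bijective, where $X$ is $\nu\times c$ and $M$ is $\nu\times b$.

The determinant of~\eqref{eq:bij} is therefore a nonzero polynomial, with integer coefficients, in the entries of the $G_n$ and $T_n$. It is nonzero at some integer point. Hence, for every sufficiently large prime $p$, there are matrices $G_n,T_n$ over $\F_p$ for which~\eqref{eq:bij} is bijective.

Let $L=\nu b$, and view each message as a $\nu\times b$ matrix over $\F_p$. Database $n$ stores $G_nW_1,\ldots,G_nW_K$. Thus $\mu_n=\nu_n/\nu$ and $\sum_n\mu_n=t$.

\subsection{Storage Constrained PIR Scheme}

The user draws independent uniform matrices $O_1,\ldots,O_K\in\F_p^{b\times c}$. To retrieve $W_k$, it sends these to database $n$, with $O_k$ replaced by $O_k+T_n$. Each query is uniform, so the scheme is private. Database $n$ multiplies its stored matrices by the corresponding query matrices and adds:
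\[
A_n^{[k]}=G_n\Big(\sum_{k'=1}^KW_{k'}O_{k'}+W_kT_n\Big).
\]
Inverting~\eqref{eq:bij} recovers $W_k$, linearly and without error. The downloads are
\[
d_n=\frac{\nu_nc}{\nu b}=\frac{\mu_n}{t-1},\qquad d=\frac t{t-1}.
\]
Memory sharing over the cyclic shifts of the databases makes every $\mu_n$ equal to $t/N$.

For rational $\mu\in[\frac1{N-1},1]$, the number $N\mu$ either belongs to $\T_N$ or lies in a gap with rational endpoints. Claim~\ref{claim:share} then gives $D_K^*(\mu)\leq D_K^{\rm lin}(\mu)\leq\bar D(\mu)$. The bound extends to all $\mu$, because $D_K^{\rm lin}$ is nonincreasing and $\bar D$ is continuous. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Three Unequal Databases}

For $N=3$, the construction provides five schemes. The case $t=3$ has $(\mu_n,d_n)=(1,\frac12)$ for all $n$. The case $t=\frac32$ has $(\mu_n,d_n)=(\frac12,1)$ for all $n$. For each $n$, the case $t=2$ with $\nu=1$ and $\Pi_n=0$ has $(0,0)$ at database $n$ and $(1,1)$ at the other two. Sharing these schemes with weights $f,g,p_1,p_2,p_3$, in this order, gives database $n$ the storage $1-p_n-\frac g2$ and the download $1-p_n-\frac f2$.

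Suppose that~\eqref{eq:region} holds, and consider the linear program
\[
\min\ f+g+\sum_np_n\qquad\text{subject to}\qquad p_n+\frac g2\geq1-\mu_n,\quad p_n+\frac f2\geq1-d_n,\quad f,g,p_n\geq0 .
\]
Its dual maximizes $\sum_n[\alpha_n(1-\mu_n)+\beta_n(1-d_n)]$ over $\alpha_n,\beta_n\geq0$ with $\alpha_n+\beta_n\leq1$, $\sum_n\alpha_n\leq2$ and $\sum_n\beta_n\leq2$. The matrix of these constraints is the incidence matrix of the complete bipartite graph with parts of sizes three and two, and so it is totally unimodular. The dual vertices are therefore indicator vectors of pairs $(\I,\J)$ as in~\eqref{eq:region}, and the optimal value is at most one.

Increase $f$ until the weights sum to one, approximate them by rational weights, and apply Claim~\ref{claim:share}. This completes the proof of Theorem~\ref{thm:region}.\qed

\section{Conclusions}

We removed the uncoded storage assumption from the storage-download trade-off of single-round, non-colluding PIR, in the limit of many messages. Under linear decoding, the limit is $\bar D(\mu)$ for every $N\geq3$, whatever the databases store or compute. Under arbitrary decoding, the same value holds on the two end segments, and the asymptotic problem with three databases is solved completely.

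Two questions remain. For $N\geq4$, we have not shown that nonlinear decoding is useless when $\frac{N-1}{N-2}<N\mu<N-1$. Also, our bounds meet only as $K\to\infty$, so the exact trade-off with coded storage and a fixed number of messages is not determined here.

\end{document}
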